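# Sensor Selection for Kalman Filtering of Systems with Few Disturbances: Complexity, Leverage Scores and Bicriteria Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the design-time selection of sensors, under a budget, to minimize the trace of the steady state *a priori* or *a posteriori* error covariance of a Kalman filter. This problem is NP-hard to approximate within any constant factor, so we ask how much the budget must be enlarged for an efficient algorithm to match the optimal error. We assume that the sensor noises are independent and have nonsingular covariances. For a stable system with process noise of rank $m$ and peak signal-to-noise ratio $\gamma$, we give a randomized algorithm that attains $1+\epsilon$ times the optimal error and exceeds the budget by a factor $O_\epsilon(m\log^2(2+\gamma))$. It runs in expected polynomial time, given solvers for Riccati equations and eigenvalue problems. The factor involves neither the number of states nor any other property of the dynamics. A corresponding bound for unstable systems also involves the number of unstable modes and the error of an initial selection. Conversely, when $\gamma\ge m^6$ and $m\log\gamma$ is large, we show that attaining any fixed multiple of the optimal error is NP-hard with a budget factor of $(m\log\gamma)^{1-\eta}$, for every fixed $\eta>0$. The hardness result uses vector-valued sensors with unequal costs and includes the case $m=1$.

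*Key words:* Sensor selection; Kalman filters; Bicriteria approximation; Leverage scores; Hardy spaces.

## 1 Introduction

A large dynamical system usually offers many more candidate sensors than a designer can afford. When the state is estimated by a Kalman filter, a natural goal is to install the affordable subset with the smallest steady state mean square error. This is the *Kalman filtering sensor selection (KFSS)* problem.

In [25], Zhang, Ayoub and Sundaram showed that the KFSS problem is NP-hard and that its cost function is neither submodular nor supermodular. They bounded the ratio between the worst and best selections in terms of the system matrices, and left open which further guarantees are possible for general systems. In [24], the authors ruled out every constant-factor approximation unless P = NP, and showed that greedy selection can be arbitrarily poor. For the related problems of sparse regression and minimal reachability, hardness persists when the budget is exceeded by large factors [10,14].

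Guarantees for greedy algorithms have been obtained through approximate supermodularity [5,16,22]. These concern the *reduction* in error over a finite horizon, and they deteriorate polynomially with the conditioning or the signal-to-noise ratio (SNR). In [20], the author bounded the error itself for static estimation, and showed that the approximation ratio of the greedy algorithm is linear in the largest SNR of a sensor. The survey [9] lists as open the identification of a usable instance-dependent parameter for the steady state objective.

A second line of work uses sampling or rounding. The methods in [1,4] approximate an information matrix on the state space, and therefore need at least as many measurements as its rank. The method in [21] allows the selection to change over time. In [23], the authors solved the problem exactly for a class of networks with a single noise input and perfect measurements of individual nodes.

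In this paper, we show that the enlargement of the budget needed for a stable system is controlled by the number $m$ of independent disturbances and the *logarithm* of the peak SNR $\gamma$. A lightly damped structure excited by one random force, for example, has $m=1$ however many of its modes matter. Throughout, the sensor noises are independent and nonsingular. We make three contributions.

First, we establish a limit. If $\gamma\ge m^6$ and $m\log\gamma$ is large, it is NP-hard to come within a constant factor of the optimal error, even after multiplying the budget by $(m\log\gamma)^{1-\eta}$ (Theorem 1). As in [25], sensors may be vector-valued and have different costs.

Second, we prove an inequality that takes the place of supermodularity (Theorem 2). Each sensor receives a score, computed from the Kalman filter at finitely many complex frequencies. The joint benefit of any set of new sensors is bounded in terms of the sum of their individual scores. For a stable system, the scores of the installed sensors add up to at most $m\log(1+\gamma)$.

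Third, we turn this inequality into an algorithm, which is our main result (Theorem 3 and Corollary 1). For every stable system, it attains $1+\epsilon$ times the optimal error with a budget factor $O_\epsilon(m\log^2(2+\gamma))$. To our knowledge, this is the first such guarantee for steady state filtering that is independent of the number of states and polylogarithmic in the SNR. By Theorem 1, the exponent of $m$ is optimal unless NP ⊆ BPP. Unstable systems are covered by a bound that also counts the unstable modes and depends on an initial selection.

Several of our tools come from other areas. The reduction combines a theorem of Minzer and Zheng [19] with a standard span program [15]. Theorem 2 draws on Cohn's oscillation estimates for model spaces [8], the use of adjugates in the matrix corona theorem [11], and sparse families of intervals [17]. The algorithm uses leave-one-out sampling [6,7] and multiplicative weights [3,6].

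Section 2 formulates the problem, and Section 3 proves the hardness result. Section 4 bounds the benefit of additional sensors. Section 5 presents the algorithm, and Section 6 concludes.

### 1.1 Notation and Terminology

For a matrix $X$, we write $X^\dagger$, $|X|$, $\sigma_1(X)$ and $\operatorname{adj}X$ for its conjugate transpose, Frobenius norm, largest singular value and adjugate. Logarithms are natural unless a base is shown. The open unit disc and the unit circle are $\mathbb D$ and $\mathbb T$. Integrals are taken over $\mathbb T$ with arc length normalized to one, and $|\Delta|$ is the length of $\Delta\subseteq\mathbb T$.

For vector or matrix functions, $\langle f,g\rangle=\int\operatorname{trace}(g^\dagger f)$ and $\|f\|^2=\langle f,f\rangle$. The Hardy space $H^2$ consists of the functions $\sum_{j\ge0}f_jz^j$ with square-summable coefficients, whose size will be clear from the context. A matrix function belongs to, or is orthogonal to, a space of vector functions if each of its columns does. For $a\in\mathbb D$, let
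$$k_a(z)=\frac{\sqrt{1-|a|^2}}{1-\bar az},\qquad P_a=|k_a|^2 .$$
For scalar $f\in H^2$, we have $\langle f,k_a\rangle=\sqrt{1-|a|^2}\,f(a)$ and $\int fP_a=f(a)$.

## 2 Problem Formulation

Consider the system and the candidate sensors
$$x[k+1]=Ax[k]+w[k],\qquad y_i[k]=C_ix[k]+v_i[k],\quad i\in\mathcal Q,\tag{1}$$
where $x[k]\in\mathbb R^n$, $C_i\in\mathbb R^{s_i\times n}$, and $\mathcal Q$ has $q$ elements. The process noise is white and Gaussian with covariance $W=FF^T$, where $F\in\mathbb R^{n\times m}$ and $m=\operatorname{rank}W$. The pair $(A,F)$ is stabilizable.

The noises $v_i$ are white, Gaussian, independent of each other and of $w$, and have covariances $V_i\succ0$. Replacing $C_i$ by $V_i^{-1/2}C_i$, we take $V_i=I$. For $\mathcal S\subseteq\mathcal Q$, let $C_{\mathcal S}$ stack the matrices $C_i$, $i\in\mathcal S$. Put $C=C_{\mathcal Q}$ and $s=\sum_is_i$.

We call $\mathcal S$ *detectable* if $(A,C_{\mathcal S})$ is detectable. In that case, the steady state *a priori* and *a posteriori* covariances $\Sigma=\Sigma(\mathcal S)$ and $\Sigma^*=\Sigma^*(\mathcal S)$ satisfy the Riccati equation
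$$\Sigma=A\Sigma^*A^T+W,\qquad \Sigma^*=\Sigma-K\Omega K^T,\tag{2}$$
where $\Omega=I+C_{\mathcal S}\Sigma C_{\mathcal S}^T$ and $K=\Sigma C_{\mathcal S}^T\Omega^{-1}$. Moreover, $\bar A=(I-KC_{\mathcal S})A$ is stable [2].

Let $J(\mathcal S)$ be $\operatorname{trace}\Sigma(\mathcal S)$ for the *priori* problem and $\operatorname{trace}\Sigma^*(\mathcal S)$ for the *posteriori* problem. Both have the form
$$J(\mathcal S)=J_0+\operatorname{trace}(M^T\Sigma^*(\mathcal S)M),\qquad J_0\ge0,\tag{3}$$
with $(J_0,M)=(\operatorname{trace}W,A^T)$ and $(J_0,M)=(0,I)$, respectively. Sensor $i$ has cost $b_i\ge0$, and $b(\mathcal S)=\sum_{i\in\mathcal S}b_i$.

**Problem 1 (Priori and Posteriori KFSS Problems [25])** *Given a budget $B>0$, minimize $J(\mathcal S)$ over the detectable sets $\mathcal S$ with $b(\mathcal S)\le B$.*

We assume that such a set exists, and denote the minimum by $J_{\rm opt}$. We exclude the degenerate case $J(\mathcal Q)=0$.

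**Definition 1** *A detectable set $\mathcal S$ is a **$(\rho,\Gamma)$-approximation** if $J(\mathcal S)\le\rho J_{\rm opt}$ and $b(\mathcal S)\le\Gamma B$.*

Let $n_u$ be the number of eigenvalues of $A$ of modulus at least one, counted with multiplicity. Let $\Pi$ be the spectral projector of $A$ for the remaining eigenvalues, and define
$$G(z)=F^T\big(I-z(A\Pi)^T\big)^{-1}\Pi^TC^T .$$
For stable $A$ we have $\Pi=I$, and $G^T$ is, up to a delay, the transfer function from the disturbances to the sensors. The columns of $G$ that belong to $\mathcal S$ form $G_{\mathcal S}$.

**Definition 2** *The **peak SNR** and the **peak information** are*
$$\gamma=\max_{z\in\mathbb T}\sigma_1^2(G(z)),\qquad D=\max_{z\in\mathbb T}\log\det\big(I+G(z)G(z)^\dagger\big).$$
*We also put $d=1+n_u+D$.*

Since $G$ has $m$ rows, $D\le m\log(1+\gamma)$.

We will use the classical duality between filtering and control in the following form. For $h\in\mathbb C^n$, define
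$$\mathcal U_{\mathcal S}(h)=\left\{\begin{bmatrix}F^T\xi\\ \kappa\end{bmatrix}:\ \xi,\kappa\in H^2,\ (I-zA^T)\xi=h+C_{\mathcal S}^T\kappa\right\},\qquad \mathcal N_{\mathcal S}=\mathcal U_{\mathcal S}(0).$$
We pad $\kappa$ with zeros when needed, so that $\mathcal U_{\mathcal R}(h)\subseteq\mathcal U_{\mathcal S}(h)$ for $\mathcal R\subseteq\mathcal S$. For detectable $\mathcal S$, let
$$U_{\mathcal S}(z)=\begin{bmatrix}F^T(I-KC_{\mathcal S})^T\\-K^T\end{bmatrix}(I-z\bar A^T)^{-1},$$
$$\Theta_{\mathcal S}(z)=\left(\begin{bmatrix}F^TC_{\mathcal S}^T\\ I\end{bmatrix}+zU_{\mathcal S}(z)A^TC_{\mathcal S}^T\right)\Omega^{-1/2}.$$

**Lemma 1** *If $\mathcal S$ is detectable, then $\mathcal U_{\mathcal S}(h)=\{U_{\mathcal S}h+\Theta_{\mathcal S}c: c\in H^2\}$, and*
$$\|U_{\mathcal S}h+\Theta_{\mathcal S}c\|^2=h^\dagger\Sigma^*(\mathcal S)h+\|c\|^2.\tag{4}$$
*In particular, $\mathcal N_{\mathcal S}=\Theta_{\mathcal S}H^2$, $U_{\mathcal S}h\perp\mathcal N_{\mathcal S}$, and $\Theta_{\mathcal S}^\dagger\Theta_{\mathcal S}=I$ on $\mathbb T$.*

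**PROOF.** Given $(\xi,\kappa)$, put $p=h+zA^T\xi$ and $c=\Omega^{1/2}(\kappa+K^Tp)$. Then $\xi=p+C_{\mathcal S}^T\kappa$ and
$$(I-z\bar A^T)p=h+zA^TC_{\mathcal S}^T\Omega^{-1/2}c .$$
Since $\bar A$ is stable, every $c\in H^2$ arises in this way. Substitution gives the stated parametrization. By (2) and completion of the square, the coefficients satisfy
$$|F^T\xi_j|^2+|\kappa_j|^2+p_{j+1}^\dagger\Sigma^*p_{j+1}=\xi_j^\dagger\Sigma\xi_j+|\kappa_j|^2=p_j^\dagger\Sigma^*p_j+|c_j|^2 .$$
Summing over $j$, with $p_0=h$, proves (4). □

Thus $h^\dagger\Sigma^*h$ is the smallest squared norm in $\mathcal U_{\mathcal S}(h)$, and $J$ is nonincreasing in $\mathcal S$. When $A$ is stable, we call $f=F^T(I-zA^T)^{-1}h$ the *response* of the signal $h^Tx$. The *a posteriori* error variance of this signal is
$$\min_{\kappa\in H^2}\ \|f+G_{\mathcal S}\kappa\|^2+\|\kappa\|^2 .\tag{5}$$
By the first equation in (2), its *a priori* error variance is the same minimum taken over $\kappa\in zH^2$.

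## 3 Complexity of the KFSS Problems with an Enlarged Budget

In this section, we show that a budget factor close to $m\log\gamma$ is necessary. We reduce from constraint satisfaction. A *$p$-CSP* has variables with values in an alphabet of size $R$, and constraints that each list the allowed tuples of values for $p$ distinct variables. Its *value* is the largest fraction of constraints that one assignment satisfies.

**Lemma 2 ([19, Theorem 1.4])** *For every $p\ge3$ and $\delta>0$, and all sufficiently large $R$, it is NP-hard to distinguish $p$-CSPs of value at least $1-\delta$ (YES) from those of value at most $R^{-(p-1-1/p)}$ (NO).*

**Theorem 1** *Fix $\rho\ge1$ and $\eta\in(0,1)$. There is a constant $N_0$ such that the following holds for every integer $m_0\ge1$ and every $\gamma_0\ge m_0^6$ with $m_0\log\gamma_0\ge N_0$. For both KFSS problems, it is NP-hard to find a*
$$\big(\rho,\ (m_0\log\gamma_0)^{1-\eta}\big)\text{-approximation}$$
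*on stable systems with $m\le m_0$ and $\gamma\le\gamma_0$. This remains true when there is a sensor $0$ of zero cost with $J(\{0\})\le(m_0\log\gamma_0)^2J(\mathcal Q)$.*

**PROOF.** We encode each constraint as a small estimation problem and place these problems in separate frequency bands.

*Step 1: parameters.* Let $p=\lceil4/\eta\rceil$. Fix a positive rational $\delta\le1/(50\rho)$ and an integer $\Lambda\ge\sqrt{p/\delta}$. Let $L\ge1$ be the largest integer with $(m_0L)^{6L}\le\gamma_0$, and put $N=m_0L$. Then $m_0\log\gamma_0\le12N\log(2N)$, so $N$ is as large as we wish when $N_0$ is large. Also $N\le m_0\log\gamma_0$. Put
$$R=\lfloor N^{1-1/p}\rfloor,\qquad \Gamma=\tfrac14R^{1-2/p}.$$
For large $N$, we have $\Gamma\ge(m_0\log\gamma_0)^{1-\eta}$.

Take an instance from Lemma 2 with constraints $e=1,\dots,n_c$. Call a constraint *loose* if it allows more than $R^{1+1/p}/\delta$ tuples. If more than a $\delta$ fraction are loose, a uniformly random assignment shows that the instance is not a NO instance. Otherwise, replace each loose constraint by one that allows no tuple. A YES instance retains value at least $1-2\delta$. For large $N$, every constraint now allows at most $(N-1)/p$ tuples.

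*Step 2: sensors.* Create a sensor $0$ of zero cost. For each variable $v$ and value $\sigma$, create a sensor $(v,\sigma)$ whose cost is the number of constraints containing $v$. Let $B=pn_c$. A set $\mathcal S$ *covers* a constraint on $(v_1,\dots,v_p)$ if, for some allowed tuple $\alpha$, it contains all the sensors $(v_j,\alpha_j)$.

In a NO instance, a set with $b(\mathcal S)\le\Gamma B$ covers at most $3/4$ of the constraints. To see this, let $n_v$ be the number of sensors $(v,\cdot)$ in $\mathcal S$. By Markov's inequality, at least half of the constraints satisfy $\sum_jn_{v_j}\le2p\Gamma$, and hence $\prod_jn_{v_j}\le(2\Gamma)^p$. Give each variable a random value from among its selected ones, if it has any. If more than $3/4$ of the constraints were covered, the expected satisfied fraction would exceed $\frac14(2\Gamma)^{-p}\ge R^{-(p-2)}$, a contradiction.

*Step 3: one constraint.* For constraint $e$, choose distinct standard basis vectors $t$ and $t_{\alpha,j}$ of $\mathbb R^N$, where $\alpha$ is an allowed tuple and $1\le j<p$. Put $t_{\alpha,0}=t$, $t_{\alpha,p}=0$ and
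$$a_{\alpha,j}=t_{\alpha,j-1}-t_{\alpha,j},\qquad 1\le j\le p .$$
Sensor $(v_j,\alpha_j)$ *owns* $a_{\alpha,j}$. If $\mathcal S$ covers $e$, then $t$ is a sum of $p$ vectors owned by $\mathcal S$.

If $\mathcal S$ does not cover $e$, choose for each $\alpha$ an index $j(\alpha)$ such that $\mathcal S$ does not own $a_{\alpha,j(\alpha)}$. Then
$$y=t+\sum_\alpha\ \sum_{1\le j<j(\alpha)}t_{\alpha,j}\tag{6}$$
satisfies $y^Tt=1$ and $|y|^2\le N$, and is orthogonal to every $a_{\alpha,j}$ owned by $\mathcal S$.

Split each $a\in\mathbb R^N$ into blocks $a_1,\dots,a_L\in\mathbb R^{m_0}$, and define
$$\hat a(z)=(1-z^2)\sum_{l=1}^L(N^2z)^la_l .$$
Let $G^e$ have the column $\hat t$, owned by sensor $0$, and the columns $\Lambda\hat a_{\alpha,j}$. There are at most $N$ columns, so on $\mathbb T$,
$$|G^e(z)|^2\le\Upsilon|1-z^2|^2,\qquad\Upsilon=4\Lambda^2N^{4L+1}.\tag{7}$$

For $|y|^2\le N$, define the polynomial $\check y(z)=\sum_lN^{-2l}y_l(z^l+z^{l-2}+\cdots)$, keeping only nonnegative powers. Then $\sup_{\mathbb T}|\check y|^2\le16N^{-3}$. Direct expansion gives $\langle z^i\hat a,\check y\rangle=N^{-2i}\sum_ly_{l+i}^Ta_l$ for $i\ge0$, where $y_l=0$ for $l>L$. Hence, for $|a|^2\le2$,
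$$\langle\hat a,\check y\rangle=y^Ta,\qquad\sum_{i\ge0}|\langle z^i\hat a,\check y\rangle|^2\le(y^Ta)^2+4N^{-3}.\tag{8}$$

*Step 4: frequency bands.* Let $\tau\in(0,1/2)$ be the square of a rational number, chosen small in terms of $N,L,\Lambda,\delta$ only. For $j\in\mathbb Z$, put
$$\zeta_j=\frac{1-\tau^j}{1+\tau^j},\qquad\omega_j(z)=\frac{z-\zeta_j}{1-\zeta_jz}.$$
The map $\omega_j$ multiplies the coordinate $\varsigma=(1-z)/(1+z)$ by $\tau^{-j}$, so $\omega_j\circ\omega_l=\omega_{j+l}$. On $\mathbb T$, we have $|1-z^2|=4|\varsigma|/(1+|\varsigma|^2)$. Summing geometric series gives
$$\sup_{\mathbb T}\sum_{j}|1-\omega_j^2|^2\le64,\qquad\sum_{j\ne0}\|1-\omega_j^2\|^2=\sum_{j\neq0}2(1-\zeta_j^2)\le32\tau.\tag{9}$$

Each column of each $G^e\circ\omega_e$ will be the response of one output of the sensor that owns it. A sensor that owns nothing receives a zero output. We also want, for each $e$, a *target* state with response $f_e=k_{\zeta_e}\cdot(\hat t\circ\omega_e)$.

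To construct such a system, stack the transposes of all these responses and take a stable realization $D_0+zC_0(I-zA_0)^{-1}F_0$. For
$$A=\begin{bmatrix}A_0&0\\C_0&0\end{bmatrix},\qquad F=\begin{bmatrix}F_0\\D_0\end{bmatrix},$$
each desired response is the response of a state, and the sensors read the corresponding states. Finally, rescale the non-target states so that their stationary variances add up to at most $\delta$, and adjust $C$ so that $G$ is unchanged. All the data are rational and computable in polynomial time.

We have $\operatorname{rank}W\le m_0$. By (7) and (9), $\gamma\le64\Upsilon\le N^{6L}\le\gamma_0$ for large $N$. If $\mathcal E_e(\mathcal S)$ is the error variance of target $e$, then
$$\sum_e\mathcal E_e(\mathcal S)\le J(\mathcal S)\le\delta+\sum_e\mathcal E_e(\mathcal S).$$

*Step 5: bounds on the errors.* Suppose that $\hat t=-G^e\kappa^0$ for a constant vector $\kappa^0$ supported on columns owned by $\mathcal S$. In (5), take $\kappa=zk_{\zeta_e}\kappa^0$, which is admissible for both problems. For small $\tau$,
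$$\mathcal E_e(\mathcal S)\le|\kappa^0|^2+\|(1-z)f_e\|^2\le|\kappa^0|^2+2(1-\zeta_e)\sup_{\mathbb T}|\hat t|^2\le|\kappa^0|^2+\delta .$$
Thus $\mathcal E_e\le1+\delta$ if $0\in\mathcal S$, and $\mathcal E_e\le p/\Lambda^2+\delta\le2\delta$ if $\mathcal S$ covers $e$.

For a lower bound, note that $f\mapsto k_{\zeta_e}\cdot(f\circ\omega_e)$ is unitary on $H^2$. Its inverse turns (5) into the same problem with response $\hat t$ and with columns taken from the matrices $G^{e'}\circ\omega_{e'-e}$. By the Cauchy–Schwarz inequality,
$$\mathcal E_e(\mathcal S)\ge\frac{|\langle\hat t,\check y\rangle|^2}{\|\check y\|^2+\sum_g\sum_{i\ge0}|\langle z^ig,\check y\rangle|^2},$$
where $g$ runs over the transformed columns owned by $\mathcal S$. By Bessel's inequality, (7) and (9), the columns with $e'\ne e$ contribute at most $32\tau\Upsilon\sup|\check y|^2$. We bound the others by (8). For large $N$ and small $\tau$, every $y$ with $y^Tt=1$ and $|y|^2\le N$ therefore gives
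$$\mathcal E_e(\mathcal S)\ge\Big(2+\Lambda^2\sum_{a_{\alpha,j}\text{ owned by }\mathcal S}(y^Ta_{\alpha,j})^2\Big)^{-1}.\tag{10}$$
By (6), $\mathcal E_e(\mathcal S)\ge1/2$ whenever $e$ is not covered.

*Step 6: conclusion.* In a YES instance, sensor $0$ and the sensors of the best assignment cost $B$ and give $J\le5\delta n_c$. A $(\rho,\Gamma)$-approximation then has $J\le n_c/10$, so it covers at least $4/5$ of the constraints. In a NO instance, it covers at most $3/4$ by Step 2. Counting the covered constraints distinguishes the two cases.

Finally, (10) with $y=t$ gives $J(\mathcal Q)\ge n_c/(2+\Lambda^2N)$, while $J(\{0\})\le2n_c$. For large $N$, the ratio is at most $N^2\le(m_0\log\gamma_0)^2$. □

**Remark 1** *Taking $m_0=1$ shows that a single disturbance does not make the problem easy. The tractability result in [23] relies on its additional assumptions about the network and the sensors.*

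## 4 Upper Bounds on the Benefit of Additional Sensors

A set of sensors can reduce the error greatly even when none of its members does so alone. We will nevertheless bound its joint benefit using scores of the individual sensors. The results of this section do not require $A$ to be stable.

### 4.1 Leverage Scores

Let $\Phi_{\mathcal S}$ be the lower, square block of $\Theta_{\mathcal S}$, and let $\Phi_{\mathcal S,i}$ consist of its rows that belong to sensor $i$. The transpose of $\Phi_{\mathcal S}$ is the filter that maps the measurements to the normalized innovations.

**Definition 3** *For detectable $\mathcal S$, the **leverage** of $i\in\mathcal S$ at $a\in\mathbb D$ is*
$$\ell_i(\mathcal S,a)=s_i-|\Phi_{\mathcal S,i}(a)|^2 .$$

At $a=0$, this equals $\operatorname{trace}(C_i\Sigma^*(\mathcal S)C_i^T)$, the analogue of the leverage in Bayesian regression.

**Lemma 3** *The leverage $\ell_i(\mathcal S,a)$ is nonnegative and nonincreasing in $\mathcal S$. Furthermore,*
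$$\sum_{i\in\mathcal S}\ell_i(\mathcal S,a)\le n_u+D\qquad\text{for all }a\in\mathbb D .$$

**PROOF.** For a unit vector $e$ and $c\in H^2$, we have $\langle\Theta_{\mathcal S}c,(0,k_ae)\rangle=\langle c,k_a\Phi_{\mathcal S}(a)^\dagger e\rangle$. Multiplication by $\Theta_{\mathcal S}$ is an isometry onto $\mathcal N_{\mathcal S}$, so
$$\operatorname{dist}^2\big((0,k_ae),\mathcal N_{\mathcal S}\big)=1-|\Phi_{\mathcal S}(a)^\dagger e|^2.\tag{11}$$
Summing (11) over the coordinate vectors of sensor $i$ gives $\ell_i$. The first two claims follow, because $\mathcal N_{\mathcal S}$ grows with $\mathcal S$. Summing (11) over any orthonormal basis gives $\sum_i\ell_i$.

Suppose that $A$ is stable. Then $\mathcal N_{\mathcal S}=\{(G_{\mathcal S}\kappa,\kappa):\kappa\in H^2\}$. Hence $\Phi_{\mathcal S}H^2=H^2$, and $\det\Phi_{\mathcal S}$ has no zero in $\mathbb D$. On $\mathbb T$, Lemma 1 gives $\Phi_{\mathcal S}^\dagger(I+G_{\mathcal S}^\dagger G_{\mathcal S})\Phi_{\mathcal S}=I$, so $|\det\Phi_{\mathcal S}|^{-2}\le\exp(D)$. The maximum principle extends this bound to $\mathbb D$. Using $1-x\le-\log x$,
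$$\sum_i\ell_i(\mathcal S,a)=\operatorname{trace}\big(I-\Phi_{\mathcal S}(a)\Phi_{\mathcal S}(a)^\dagger\big)\le-\log|\det\Phi_{\mathcal S}(a)|^2\le D .$$

For general $A$, let the columns of a real matrix $E$ be an orthonormal basis of the kernel of $(I-\Pi)^TC_{\mathcal S}^T$. This kernel has codimension at most $n_u$. An input $\kappa=E\kappa'$ excites only stable modes of $A^T$, so $\mathcal N_{\mathcal S}$ contains $(G_{\mathcal S}E\kappa',E\kappa')$ for every $\kappa'\in H^2$.

Apply the stable case to the dynamics $A\Pi$ and the measurement matrix $E^TC_{\mathcal S}\Pi$. It shows that the columns of $E$ contribute at most $D$ to the sum of (11). Each remaining basis vector contributes at most one. □

### 4.2 Frequency Bands of the Estimation Error

We next choose the points at which to evaluate the leverage. For detectable $\mathcal S$, put $u_{\mathcal S}=U_{\mathcal S}M$, so that $J(\mathcal S)=J_0+\|u_{\mathcal S}\|^2$.

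Fix a detectable *base set* $\mathcal B$. On $\mathbb T$, define $\psi=|u_{\mathcal B}|/\|u_{\mathcal B}\|$, with $\psi=0$ if $u_{\mathcal B}=0$. The function $\psi^2$ is the normalized spectrum of the weighted estimation error. It is a ratio of trigonometric polynomials of degree at most $n$. For $j\ge1$, the set $E_j=\{\psi>2^j\}$ is therefore a union of at most $2n$ open arcs, and
$$\sum_{j\ge1}4^j|E_j|\le\tfrac43\int\psi^2\le\tfrac43.\tag{12}$$

We construct families $\mathcal I_j$ of disjoint arcs by descending in $j$. Let $\mathcal I_j$ be empty when $E_j$ is empty. For every other $j\ge1$:

1. List the arcs of $E_j$. For each arc of $\mathcal I_{j+1}$, also list the concentric arc three times as long.
2. While two listed arcs intersect, replace them by one open arc that contains both and whose length is the sum of their lengths.

Let $\mathcal I_j$ be the final list, and put $\mathcal I_0=\{\mathbb T\}$. Denote the union of the arcs of $\mathcal I_j$ by $O_j$.

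**Lemma 4** *The construction is well defined, and for all $j\ge0$:*

*(a) $O_j$ contains $O_{j+1}$ and $\{\psi>2^j\}$.*

*(b) $|\Delta\cap O_{j+1}|\le|\Delta|/3$ for every $\Delta\in\mathcal I_j$.*

*Moreover, $\sum_{j\ge0}4^j|O_j|\le7$.*

**PROOF.** Merging preserves total length. By (12), the total length at level $j\ge1$ is $\sum_{l\ge j}3^{l-j}|E_l|\le\frac43 4^{-j}\le\frac13$. Thus all the required arcs exist, and (b) holds for $j=0$. Part (a) is immediate. For $j\ge1$, an arc of $\mathcal I_j$ meets only those arcs of $\mathcal I_{j+1}$ whose triples it absorbed, which gives (b). Finally,
$$\sum_{j\ge0}4^j|O_j|=1+\sum_{l\ge1}4^l|E_l|\sum_{j=1}^l(3/4)^{l-j}\le1+\tfrac{16}3 .\qquad\square$$

For an arc $\Delta$ with midpoint $\zeta$, let $a_\Delta=(1-|\Delta|)\zeta$. In particular, $a_{\mathbb T}=0$.

**Definition 4** *For $\mathcal R\supseteq\mathcal B$ and $i\in\mathcal Q$, the **score** of sensor $i$ is*
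$$\lambda_i(\mathcal R)=\frac17\sum_{j\ge0}\ \sum_{\Delta\in\mathcal I_j}4^j|\Delta|\ \ell_i(\mathcal R\cup\{i\},a_\Delta).$$

The arcs depend on $\mathcal B$ but not on $\mathcal R$. By Lemmas 3 and 4,
$$0\le\lambda_i(\mathcal R)\le d,\qquad\sum_{i\in\mathcal R}\lambda_i(\mathcal R)\le d.\tag{13}$$

### 4.3 Upper Bound for the Reduction in Error

We will use three classical facts. Here $\mathcal M$ is the Hardy–Littlewood maximal operator on $\mathbb T$, and $\|f\|_{p,a}=(\int|f|^pP_a)^{1/p}$.

**Lemma 5 ([12,13])** *Let $1<p<\infty$. The following hold with a constant $c$ that depends only on $p$.*

*(a) $\int(\mathcal Mf)^p\le c\int|f|^p$.*

*(b) For every arc $\Delta$, we have $P_{a_\Delta}\ge1/(c|\Delta|)$ on $\Delta$, and $\int|f|P_{a_\Delta}\le c\inf_\Delta\mathcal Mf$.*

*(c) If $f_+$ and $\overline{f_-}$ are bounded analytic matrix functions on $\mathbb D$, of any common size, then $\|f_+-f_+(a)\|_{p,a}\le c\|f_+-f_-\|_{p,a}$ for all $a\in\mathbb D$.*

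Part (c) at $a=0$ is M. Riesz's projection theorem, extended to values in a Hilbert space by the Marcinkiewicz–Zygmund theorem. The case of general $a$ follows by composing with an automorphism of the disc.

Fix $\beta\in(0,1)$, and define $1<p_1<p_2<2$ by $1/p_1=(3+\beta)/4$ and $1/p_2=(3-\beta)/4$. In the rest of this section, $\lesssim$ hides a constant that depends only on $\beta$.

Let $\mathcal R\supseteq\mathcal B$, let $\mathcal T$ be nonempty and disjoint from $\mathcal R$, and put
$$\mathcal S=\mathcal R\cup\mathcal T,\qquad g=u_{\mathcal R}-u_{\mathcal S},\qquad\ell(a)=\sum_{i\in\mathcal T}\ell_i(\mathcal S,a).$$
Write $g=(g_1,g_2)$, where $g_2$ consists of the rows that belong to $\mathcal T$.

By Lemma 1, $g\in\mathcal N_{\mathcal S}$, $g\perp\mathcal N_{\mathcal R}$ and $g\perp u_{\mathcal S}$. Also $u_{\mathcal B}-u_{\mathcal R}\in\mathcal N_{\mathcal R}$, and $u_{\mathcal B}$ vanishes in the rows of $\mathcal T$. Therefore
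$$J(\mathcal R)-J(\mathcal S)=\|g\|^2=\langle u_{\mathcal B},g\rangle\le\|u_{\mathcal B}\|\int\psi|g_1| .\tag{14}$$
The next lemma shows that $|g_1|$ is nearly constant on any band where $\mathcal T$ has small leverage.

**Lemma 6** *For each $a\in\mathbb D$ there is a number $\nu_a\ge0$, with $\nu_0=0$, such that*
$$\int\big||g_1|-\nu_a\big|\,P_a\lesssim\ell(a)^{\beta/2}\,\|g\|_{p_2,a}.$$

**PROOF.** Let $\Phi_{\mathcal S,\mathcal T}$ consist of the rows of $\Phi_{\mathcal S}$ that belong to $\mathcal T$. By the polar decomposition, there is a constant matrix $Y$ with orthonormal columns such that
$$\Phi_{\mathcal S,\mathcal T}(a)Y=\big(\Phi_{\mathcal S,\mathcal T}(a)\Phi_{\mathcal S,\mathcal T}(a)^\dagger\big)^{1/2}.$$
Partition the rows of $\Theta_{\mathcal S}Y$ as $(X,\Psi)$, in the same way as those of $g$. Then $\Psi$ is square, and $X^\dagger X+\Psi^\dagger\Psi=I$ on $\mathbb T$. Define the analytic functions
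$$\phi=\det\Psi,\qquad Z=X\operatorname{adj}\Psi .$$
The eigenvalues $\sigma_j$ of $\Psi(a)$ lie in $[0,1]$, so
$$\phi(a)\ge\prod_j\sigma_j^2\ge1-\sum_j(1-\sigma_j^2)=1-\ell(a).\tag{15}$$
The adjugate of a contraction is a contraction. Hence, on $\mathbb T$,
$$Z^\dagger Z=(\operatorname{adj}\Psi)^\dagger\operatorname{adj}\Psi-|\phi|^2I\preceq(1-|\phi|^2)I.\tag{16}$$

Now consider
$$\phi g-\Theta_{\mathcal S}Y(\operatorname{adj}\Psi)g_2=(\phi g_1-Zg_2,\ 0).$$
This function lies in $\mathcal N_{\mathcal S}=\Theta_{\mathcal S}H^2$ and vanishes in the rows of $\mathcal T$, so it lies in $\mathcal N_{\mathcal R}$. Thus $\phi g_1-Zg_2=\Theta_{\mathcal R}f_+$ for some $f_+\in H^2$.

On $\mathbb T$, put $f_-=\Theta_{\mathcal R}^\dagger g_1$. Since $g\perp\mathcal N_{\mathcal R}$, the Fourier coefficients of $f_-$ with nonnegative index vanish. Both $f_+$ and $f_-$ are rational and bounded on $\mathbb T$. (If $\mathcal R$ is empty, both are read as zero.)

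Let $y=\Theta_{\mathcal R}f_+-g_1=(\phi-1)g_1-Zg_2$. Since $\Theta_{\mathcal R}^\dagger\Theta_{\mathcal R}=I$ on $\mathbb T$,
$$|f_+-f_-|=|\Theta_{\mathcal R}^\dagger y|\le|y|,\qquad\big||g_1|-|f_+|\big|\le|y|.\tag{17}$$
By (16) and the Cauchy–Schwarz inequality, $|y|\le\chi|g|$, where
$$\chi^2=|1-\phi|^2+1-|\phi|^2=2-2\operatorname{Re}\phi .$$
We have $\chi\le2$, and $\int\chi^2P_a=2-2\phi(a)\le2\ell(a)$ by (15). Since $1/p_1=\beta/2+1/p_2$, Hölder's inequality gives
$$\|y\|_{p_1,a}\le\|\chi\|_{2/\beta,a}\,\|g\|_{p_2,a}\le2\,\ell(a)^{\beta/2}\|g\|_{p_2,a}.$$
By (17) and Lemma 5(c),
$$\int\big||g_1|-|f_+(a)|\big|P_a\le\|y\|_{p_1,a}+\|f_+-f_+(a)\|_{p_1,a}\lesssim\|y\|_{p_1,a}.$$
For $a\neq0$, take $\nu_a=|f_+(a)|$. For $a=0$, we have $|f_+(0)|=|\int(f_+-f_-)|\le\|y\|_{p_1,0}$, so we may take $\nu_0=0$. □

We can now state the inequality on which the algorithm rests.

**Theorem 2** *For every $\beta\in(0,1)$ there is a constant $c_\beta\ge1$, depending only on $\beta$, with the following property. For every detectable $\mathcal B$, every $\mathcal R\supseteq\mathcal B$ and every $\mathcal T\subseteq\mathcal Q\setminus\mathcal R$,*
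$$J(\mathcal R)-J(\mathcal R\cup\mathcal T)\le c_\beta\,J(\mathcal B)\Big(\sum_{i\in\mathcal T}\lambda_i(\mathcal R)\Big)^\beta .$$

**PROOF.** We may assume that $\mathcal T\neq\emptyset$ and $g\ne0$. We first bound the integral in (14) by oscillations. Put
$$x_j=\int_{O_j}|g_1|,\qquad o_j=\sum_{\Delta\in\mathcal I_j}\int_\Delta\big||g_1|-\nu_{a_\Delta}\big| .$$
Only finitely many of these are nonzero, and $x_0=o_0$. For $\Delta\in\mathcal I_j$ and $\nu=\nu_{a_\Delta}$, Lemma 4(b) gives
$$\int_{\Delta\cap O_{j+1}}|g_1|\le\int_\Delta\big||g_1|-\nu\big|+\frac{\nu|\Delta|}3\le\frac43\int_\Delta\big||g_1|-\nu\big|+\frac13\int_\Delta|g_1| .$$
Hence $x_{j+1}\le\frac13x_j+\frac43o_j$. Multiplying by $2^{j+1}$, summing and rearranging yields $\sum_j2^jx_j\le3x_0+8\sum_j2^jo_j$. By Lemma 4(a), $\psi\le1+\sum_{j\ge0}2^j\mathbf 1_{O_j}$. Therefore
$$\int\psi|g_1|\le12\sum_{j\ge0}2^jo_j.\tag{18}$$

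Next, let $\tilde g=(\mathcal M(|g|^{p_2}))^{1/p_2}$. Since $p_2<2$, Lemma 5(a) gives $\|\tilde g\|\lesssim\|g\|$. By Lemmas 5(b) and 6,
$$\int_\Delta\big||g_1|-\nu_{a_\Delta}\big|\lesssim|\Delta|\,\ell(a_\Delta)^{\beta/2}\inf_\Delta\tilde g .$$
The sets $\Delta\setminus O_{j+1}$, for $j\ge0$ and $\Delta\in\mathcal I_j$, are pairwise disjoint and have length at least $\frac23|\Delta|$. Thus
$$\sum_{j,\Delta}|\Delta|\inf_\Delta\tilde g^{\,2}\le\tfrac32\|\tilde g\|^2\lesssim\|g\|^2 .$$
Combining these bounds with (14), (18) and the Cauchy–Schwarz inequality, we obtain
$$\|g\|^2\lesssim\|u_{\mathcal B}\|\,\|g\|\Big(\sum_{j,\Delta}4^j|\Delta|\,\ell(a_\Delta)^\beta\Big)^{1/2}.$$
Divide by $\|g\|$ and square. The weights $4^j|\Delta|/7$ sum to at most one, so Hölder's inequality gives
$$\|g\|^2\lesssim J(\mathcal B)\Big(\frac17\sum_{j,\Delta}4^j|\Delta|\,\ell(a_\Delta)\Big)^\beta .$$
Finally, $\ell(a)\le\sum_{i\in\mathcal T}\ell_i(\mathcal R\cup\{i\},a)$ by Lemma 3. The result follows from (14) and Definition 4. □

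## 5 Sampling Algorithms

By Theorem 2, it suffices to find an inexpensive set $\mathcal R$ for which the missing sensors of an optimal selection have small total score. The optimal selection is unknown. Algorithm 1 therefore generates a list of sets on which *every* missing sensor has a small average score relative to its cost. Algorithm 2 repeats this procedure, recomputing the frequency bands as the error decreases.

---
**Algorithm 1** Reweighted Sampling

**Input:** A detectable set $\mathcal B$ containing all sensors with $b_i\le B/q$, and $\delta\in(0,1)$.
**Output:** A set of sensors containing $\mathcal B$.

1. If $\mathcal B=\mathcal Q$, return $\mathcal B$. Otherwise, compute the families $\mathcal I_j$ for $\mathcal B$.
2. Set $t\leftarrow6d(c_\beta/\delta)^{1/\beta}$, $T\leftarrow\lceil tq\log(2q)\rceil$, and $\pi_i\leftarrow1$ for $i\notin\mathcal B$.
3. For $k=1,\dots,T$:
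   - (a) Set $\bar\pi\leftarrow\sum_{i\notin\mathcal B}\pi_i$ and $p_i\leftarrow\min\{1,\ tB\pi_i/(b_i\bar\pi)\}$.
   - (b) Form $\mathcal R_k$ by adding each $i\notin\mathcal B$ to $\mathcal B$ independently with probability $p_i$.
   - (c) Set $\theta_i\leftarrow B\lambda_i(\mathcal R_k)/(b_iqd)$ for $i\notin\mathcal R_k$, and $\theta_i\leftarrow0$ otherwise.
   - (d) If $b(\mathcal R_k\setminus\mathcal B)>3tB$ or $\sum_{i\notin\mathcal B}\pi_i\theta_i>3\bar\pi/(tq)$, go back to (b).
   - (e) Set $\pi_i\leftarrow\pi_i(1+\theta_i)$ for all $i\notin\mathcal B$.
4. Return the set $\mathcal R_k$ with the smallest $J(\mathcal R_k)$.

---
**Algorithm 2** Sensor Selection with an Enlarged Budget

**Input:** A detectable set $\mathcal S_0$, and $\epsilon\in(0,1]$.
**Output:** A set $\mathcal S$ of sensors.

1. Set $r\leftarrow J(\mathcal S_0)/J(\mathcal Q)$ and $\mathcal S\leftarrow\mathcal S_0\cup\{i:b_i\le B/q\}$.
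2. Repeat $\lceil\log_2r\rceil$ times: replace $\mathcal S$ by the output of Algorithm 1 on $(\mathcal S,1/2)$.
3. Return the output of Algorithm 1 on $(\mathcal S,\epsilon/3)$.

---

### 5.1 Performance of the Algorithms

**Lemma 7** *In Algorithm 1, each sample passes step (d) with probability at least $1/3$. The output $\mathcal R$ always satisfies*
$$b(\mathcal R\setminus\mathcal B)\le18d(c_\beta/\delta)^{1/\beta}B,\qquad J(\mathcal R)\le J_{\rm opt}+\delta J(\mathcal B).$$

**PROOF.** Let $\mathcal R$ be one sample drawn in step (b). Then $\mathbb E[b(\mathcal R\setminus\mathcal B)]\le tB$. By Definition 4, $\lambda_i(\mathcal R)$ does not depend on whether $i\in\mathcal R$. Hence (13) gives
$$\sum_{i\notin\mathcal B}p_i\,\mathbb E[\lambda_i(\mathcal R)]=\mathbb E\Big[\sum_{i\in\mathcal R\setminus\mathcal B}\lambda_i(\mathcal R)\Big]\le d .$$
If $p_i=1$, then $\theta_i=0$. Otherwise, $B\pi_i/b_i=p_i\bar\pi/t$. Thus $\mathbb E[\sum_i\pi_i\theta_i]\le\bar\pi/(tq)$. By Markov's inequality, each condition for rejection in step (d) holds with probability at most $1/3$. Step (d) also enforces the bound on the cost.

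Let $\theta_i^k$ be the accepted value of $\theta_i$ in round $k$. Since $b_i>B/q$ for $i\notin\mathcal B$, (13) gives $\theta_i^k\in[0,1]$, and so $1+\theta_i^k\ge2^{\theta_i^k}$. Each round multiplies $\bar\pi$ by at most $1+3/(tq)$. Comparing the final weight of $i$ with the final total weight gives
$$2^{\sum_k\theta_i^k}\le q\exp\Big(\frac{3T}{tq}\Big)\le\exp\Big(\frac{4T}{tq}\Big).$$
It follows that $\frac1T\sum_k\theta_i^k\le6/(tq)$ for every $i\notin\mathcal B$.

Let $\mathcal O$ be an optimal selection. Since $b(\mathcal O)\le B$,
$$\frac1T\sum_{k=1}^T\ \sum_{i\in\mathcal O\setminus\mathcal R_k}\lambda_i(\mathcal R_k)=\sum_{i\in\mathcal O\setminus\mathcal B}\frac{b_iqd}{B}\cdot\frac1T\sum_{k=1}^T\theta_i^k\le\frac{6d}t .$$
For some $k$, the inner sum on the left is therefore at most $6d/t$. Theorem 2, with $\mathcal T=\mathcal O\setminus\mathcal R_k$, gives
$$J(\mathcal R_k)\le J(\mathcal R_k\cup\mathcal O)+c_\beta(6d/t)^\beta J(\mathcal B)\le J_{\rm opt}+\delta J(\mathcal B).\qquad\square$$

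**Theorem 3** *Fix $\eta>0$ and let $\beta=1/(1+\eta)$. Consider either KFSS problem under the assumptions of Section 2. Let $\mathcal S_0$ be detectable, and let $r=J(\mathcal S_0)/J(\mathcal Q)$. Then Algorithm 2 terminates with probability one, and its output $\mathcal S$ satisfies*
$$J(\mathcal S)\le(1+\epsilon)J_{\rm opt},$$
$$b(\mathcal S)\le b(\mathcal S_0)+C_\eta\,(1+n_u+D)\big(\log r+\epsilon^{-1-\eta}\big)B,$$
*where $C_\eta$ depends only on $\eta$.*

**PROOF.** By Lemma 7, after $j$ calls in step 2 the error is at most $2J_{\rm opt}+2^{-j}J(\mathcal S_0)$. Since $J(\mathcal Q)\le J_{\rm opt}$, it is at most $3J_{\rm opt}$ at the end of step 2. Step 3 then gives $J(\mathcal S)\le(1+\epsilon)J_{\rm opt}$.

Step 1 adds a cost of at most $B$. By Lemma 7, the remaining steps add at most
$$18d\Big(\lceil\log_2r\rceil(2c_\beta)^{1+\eta}+(3c_\beta/\epsilon)^{1+\eta}\Big)B .$$
Since $d=1+n_u+D\ge1$ and $\epsilon\le1$, the bound follows. □

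For stable systems, no initial selection is needed.

**Corollary 1** *If $A$ is stable, Algorithm 2 with $\mathcal S_0=\emptyset$ returns a $(1+\epsilon,\Gamma)$-approximation for either KFSS problem, with*
$$\Gamma=C_\eta\big(1+m\log(1+\gamma)\big)\big(\log(1+\gamma)+\epsilon^{-1-\eta}\big).$$

**PROOF.** We have $n_u=0$ and $D\le m\log(1+\gamma)$. For all $f$ and $\kappa$,
$$\|f\|^2\le\big(\|f+G\kappa\|+\sqrt\gamma\,\|\kappa\|\big)^2\le(1+\gamma)\big(\|f+G\kappa\|^2+\|\kappa\|^2\big).$$
By (5), this gives $r\le1+\gamma$ for both problems. Apply Theorem 3. □

**Remark 2** *For stable $A$, it is shown in [25, Section 4.1] that $\operatorname{trace}\Sigma(\emptyset)\le\alpha_A\operatorname{trace}W$, where $\alpha_A$ depends only on $A$. There, $\alpha_A$ bounds the loss in accuracy. For the priori problem it also bounds $r$, so the second logarithm in Corollary 1 can be replaced by $\log\alpha_A$.*

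**Remark 3** *For unstable $A$, a detectable set $\mathcal S_0$ with $b(\mathcal S_0)\le n_uB$ is easy to find. Repeatedly add any sensor of cost at most $B$ that shrinks the undetectable subspace. Until that subspace is trivial, an optimal selection contains such a sensor.*

### 5.2 Running Time and Tightness

We count arithmetic operations on real numbers, and treat Riccati equations and eigenvalue problems (including the roots of a polynomial) as solvable in polynomial time. Let $\mu<1$ be the largest spectral radius of $\bar A$ over the base sets that are used.

**Proposition 1** *For fixed $\eta$, the expected running time of Algorithm 2 is polynomial in $n$, $s$, $d$, $1/\epsilon$, $\log r$ and $\log\frac1{1-\mu}$. For stable $A$ and rational data, it is polynomial in the input length and $1/\epsilon$.*

**PROOF.** Computing $D$ and the sets $E_j$ requires only eigenvalue computations and the roots of polynomials. By Lemma 7, a call to Algorithm 1 draws at most $3T$ samples in expectation. Each sample requires at most $q+1$ Riccati equations, and the evaluation of the corresponding functions $\Phi$ at the points $a_\Delta$. There are at most $1+2nj_*^2$ such points, where $j_*$ is the number of nonempty sets $E_j$.

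To bound $j_*$, note that each entry of $u_{\mathcal B}$ is a polynomial of degree less than $n$ divided by $\det(I-z\bar A)$. The space of such functions has an orthonormal (Takenaka–Malmquist) basis of $n$ elements. On $\mathbb T$, each of them has modulus $|k_\lambda|$ for an eigenvalue $\lambda$ of $\bar A$. Hence $\psi^2\le2n/(1-\mu)$, and $j_*\le\log_2\frac{2n}{1-\mu}$.

Now suppose that the data are rational. If $\lambda\ne0$ is an eigenvalue of $\bar A$, then $\lambda$ and $1/\bar\lambda$ are distinct roots of the determinant of the symplectic pencil of (2). This determinant is a nonzero polynomial whose coefficients are rational and of polynomial length. The root separation bound [18] shows that $\log\frac1{1-\mu}$ is polynomially bounded. For stable $A$, the same bound applies to $A$ itself, by taking the empty selection. Cramer's rule then bounds $\log(1+\gamma)$, and hence $d$ and $\log r$, by a polynomial in the input length. □

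**Remark 4** *Write $\bar D=m_0\log\gamma_0$ and fix $\epsilon$. On the instances of Theorem 1, Algorithm 2 with $\mathcal S_0=\{0\}$ has budget factor $O(\bar D\log\bar D)$, while the factor $\bar D^{1-\eta}$ is NP-hard. Thus the exponent of $D$ in Theorem 3 cannot be reduced unless NP ⊆ BPP. Similarly, for stable systems with $\gamma\le m^6$, Corollary 1 achieves $O(m\log^2m)$ and Theorem 1 excludes $m^{1-\eta}$ for large $m$.*

## 6 Conclusion

We studied how much the budget must grow before the optimal steady state Kalman filtering error can be nearly matched efficiently, when the sensor noises are independent and nonsingular. For stable systems, a factor that is linear in the number of disturbances and polylogarithmic in the peak SNR suffices, whatever the number of states. A reduction from constraint satisfaction shows that the linear dependence on the number of disturbances is essentially necessary. The algorithm rests on a bound for the joint benefit of a set of sensors in terms of their leverages at complex frequencies.

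Some questions remain. For fixed $m$ and without a good initial selection, our bounds leave a gap between $(\log\gamma)^{1-\eta}$ and $\log^2\gamma$. We have not treated correlated sensor noises, and we have not shown that Theorem 1 holds for scalar sensors of equal cost. The constants in Theorem 2 were not optimized, and the practical performance of the algorithm has yet to be evaluated.
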